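# The critical neighborhood size for local ordinal embedding (and the rate of convergence above it)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local ordinal embedding of $n$ points in $\mathbb R^d$ is a configuration in $\mathbb R^d$ with the same directed, unweighted $k$-nearest neighbor graph. We determine how large $k$ must be for every such embedding to recover a random sample up to a similarity. For each $d\ge2$, the largest possible error is of order $\min\{1,(n/k^{d+1})^{1/d}\}$, up to logarithmic factors. The critical neighborhood size is therefore $n^{1/(d+1)}$. Earlier guarantees required $k\gg n^{2/(d+2)}$, and left open whether a logarithmic number of neighbors might suffice. Below the critical size we construct exact embeddings whose error stays bounded away from zero.

## 1 Introduction

In many data sets, distances are unavailable or unreliable, while comparisons between distances are easy to obtain. A subject in a psychometric study can say which of two stimuli is closer to a third. A recommender system may publish the items most related to a given item without publishing any scores. Ordinal embedding, or non-metric multidimensional scaling [1], [2], looks for points in Euclidean space that reproduce such comparisons. Its use rests on the premise that any configuration which does so is close to the true one.

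One of the most common forms of ordinal data is the $k$-nearest neighbor graph. Terada and von Luxburg [4] introduced the problem of embedding this graph under the name *local ordinal embedding*. They gave a consistency theorem for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. The graph is already connected when $k$ is of order $\log n$, and the neighborhood sizes used in practice tend to be small. To our knowledge, it has been unknown whether local ordinal embedding is consistent anywhere between these two scales.

We settle this question, and find the rate of convergence, up to logarithmic factors. Consistency begins at $k\approx n^{1/(d+1)}$, which is $n^{1/3}$ for planar data. Above this size, the graph fixes each neighborhood far more accurately than the spacing of the sample would suggest. Below it, the sample can be bent by a fixed conformal map and then adjusted so that not a single edge changes.

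Section 1.1 defines the problem and Section 1.2 reviews earlier work. Section 2 states the results and Section 3 discusses their limits. All proofs are in the Appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $d\theta$ for surface measure on the unit sphere. A similarity $S$ of $\mathbb R^d$ multiplies all distances by a ratio $|S|>0$. Positive constants $c,C$ depend only on the objects fixed in Assumption 1, and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

### 1.1 Nearest Neighbor Graphs and Local Ordinal Embeddings

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ on $\mathbb R^d$ with a density. Almost surely there are no ties among their distances.

**Definition 1** (Nearest neighbor graph). Let $\mathcal N_i\subset[n]\setminus\{i\}$ index the $k$ sample points nearest to $X_i$, and put $R_i=\max_{j\in\mathcal N_i}|X_j-X_i|$. The *$k$-nearest neighbor graph* has a directed edge from $i$ to each $j\in\mathcal N_i$.

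The graph records neither the radii $R_i$ nor the order of the neighbors.

**Definition 2** (Local ordinal embedding). A configuration $y\in(\mathbb R^d)^n$ is a *local ordinal embedding* (LOE) of the sample if
$$|y_j-y_i|<|y_l-y_i|\qquad\text{whenever } j\in\mathcal N_i,\ l\notin\mathcal N_i\cup\{i\}.$$
Given an LOE, we fix radii $\rho_i>0$ with $|y_j-y_i|<\rho_i<|y_l-y_i|$ for all such $j$ and $l$.

The image of an LOE under a similarity is again an LOE. We therefore study
$$\mathrm{Err}_{n,k}=\sup_{y\text{ an LOE}}\ \inf_{S\text{ a similarity}}\ \max_{i\in[n]}|Sy_i-X_i| .$$
Local ordinal embedding is *consistent* if $\mathrm{Err}_{n,k}\to0$ in probability.

### 1.2 Uniqueness and rates

When all distance comparisons are available, Kleindessner and von Luxburg [3] proved consistency, and Arias-Castro [7] gave the first rates. Ellenberg and Jain [8] found the optimal worst-case exponent for triplet comparisons on the line. They also obtained lower bounds for random samples by counting near-ties.

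For the nearest neighbor graph, the theorem of [4] builds on the density estimator of von Luxburg and Alamgir [5]. Arias-Castro [7] notes that the underlying proof appears incomplete. He treats a richer model, in which all comparisons within each neighborhood are also given, and bounds the error by $C(n\log n/k^2)^{1/d}$. This gives consistency for $k\gg\sqrt{n\log n}$.

Hashimoto, Sun and Jaakkola [6] recover the metric from a random walk on the graph. Their theorem has the same degree condition as [4], although their estimator works in experiments with logarithmic degree. Alamgir and von Luxburg [9] showed that shortest paths in the graph converge to a conformally distorted metric. Conformal maps will also be the source of our lower bound.

## 2 The Critical Neighborhood Size

Throughout, set
$$r=(k/n)^{1/d},\qquad D=\log^5n,\qquad \tau=D/k .$$
Neighborhoods have radius of order $r$. Informally, the critical size arises as follows.

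i. The $k$-th and $(k+1)$-th neighbors of a point differ in distance by about $r/k$. These near-ties fix each patch of diameter $O(r)$, up to a similarity, with relative error about $1/k$.

ii. It takes about $1/r$ patches to cross the domain, so the errors add up to at most about $1/(kr)=(n/k^{d+1})^{1/d}$.

iii. This accumulation can occur. A conformal map at distance $t$ from the similarities distorts a patch by a relative amount of only $tr$. If $tr\ll1/k$, the few comparisons that it breaks can be repaired.

### 2.1 Theoretical analysis

**Assumption 1.** The following are fixed as $n\to\infty$.

i. The dimension is $d\ge2$, and $\Omega\subset\mathbb R^d$ is bounded, open and convex.

ii. The distribution $\mu$ is carried by $\Omega$, where its density $f$ is Lipschitz and bounded away from zero.

iii. For a constant $\gamma\in(0,1)$, we have $1\le k\le n^{1-\gamma}$.

Let $\omega_d$ be the volume of the unit ball. For $z\in\Omega$, define $r_z\asymp r$ by $nf(z)\omega_dr_z^d=k$. Put $Q=(-L,L)^d$ with $L=2d+5$, and call $Q_z=z+r_zQ$ the *patch* at $z$. The first result makes step i precise. It is proved in Appendix A.2.

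**Lemma 1.** Let Assumption 1 hold, with $k\ge n^{1/(d+1)}$. There are constants $L_1,C$ and a deterministic $\eta=\tau n^{o(1)}\ge\tau$ with the following property. Let $Z$ be a deterministic set of at most $n$ points of $\Omega$, each at distance at least $L_1r$ from $\partial\Omega$. With probability tending to one, for every LOE $y$ and every $z\in Z$ there is a similarity $S_z$ such that
$$\Big(\frac1k\sum_{X_i\in Q_z}|S_zy_i-X_i|^2\Big)^{1/2}\le Cr\tau,\qquad \max_{X_i\in Q_z}|S_zy_i-X_i|\le r\eta .$$

Our main result is proved in Appendices A.3 and A.4.

**Theorem 1.** Under Assumption 1, there are constants $c,C>0$ such that, with probability tending to one,
$$c\min\Big\{1,\ \frac1{\log^7n}\Big(\frac n{k^{d+1}}\Big)^{1/d}\Big\}\ \le\ \mathrm{Err}_{n,k}\ \le\ C\min\Big\{1,\ \log^5n\,\Big(\frac n{k^{d+1}}\Big)^{1/d}\Big\}.$$
In particular, local ordinal embedding is consistent if $k\ge n^{1/(d+1)}\log^5n$, and it is inconsistent if $k\le n^{1/(d+1)}/\log^7n$.

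**Remark 1.** At $k=n^{2/(d+2)}$, just below the range covered by [4] and [6], the error is already $n^{-1/(d+2)}$ up to logarithms. Compared with [7], the theorem replaces $k^2$ by $k^{d+1}$ and uses only the graph. Further comparisons can only shrink the set of embeddings, so the upper bound also holds for ranked neighbor lists.

**Remark 2.** The lower bound holds for a typical sample from every density in the model, including the uniform one. The bad embedding satisfies all the constraints. It is thus a global minimizer of any objective that only penalizes violated comparisons.

## 3 Discussion

Theorem 1 identifies when a nearest neighbor graph forces its embeddings to be correct, and how accurate they then are. We have not determined the powers of $\log n$, and we do not treat $d=1$ or $k=n^{1-o(1)}$.

The theorem concerns the set of all exact embeddings, as do the uniqueness results in [3], [4] and [7]. It does not supply an efficient algorithm for finding one. Nor does it exclude an estimator that succeeds below the critical size by using the sampling model to choose among the embeddings. It shows that some such choice is then necessary.

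## Appendix A: Proofs of main results

We take $n$ large. All $o(1)$ terms are uniform over patches, indices and embeddings. We use three known facts.

**(F1)** (Relative Vapnik–Chervonenkis inequality; see [10].) Let $N(A)$ count the sample points in $A$. There is an event $\mathcal E$ of probability $1-o(1)$ on which
$$|N(A)-n\mu(A)|\le C\big(\sqrt{n\mu(A)\log n}+\log n\big)$$
for every set $A$ formed by intersections and differences from at most three open or closed balls or axis-parallel cubes.

**(F2)** (Beckman–Quarles [11].) For $d\ge2$, every map $\mathbb R^d\to\mathbb R^d$ that sends pairs at distance $1$ to pairs at distance $1$ is an isometry.

**(F3)** (See [12].) For $d\ge2$ and $g$ continuous on the sphere, the Fourier transform of $g\,d\theta$ tends to zero at infinity. Consequently, convolution with $g\,d\theta$ is a compact operator on $L^2(Q)$.

**Proof road map:** Section A.1 controls the dependence created by the random radii $R_i$. Section A.2 first shows by compactness that an LOE is roughly a similarity on each patch. It then linearizes the constraints coming from thin shells, and compares them with a continuum system whose only solutions are infinitesimal similarities. Section A.3 joins the patches, as is done for local comparisons in [7], and places the points near the boundary. Section A.4 constructs the bad embedding.

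### A.1 Points near the edge of a neighborhood

Assume here that $k\ge\log^2n$. By convexity, each $x\in\Omega$ is the apex of a cone in $\Omega$ of fixed opening and height. Hence, on $\mathcal E$, a ball centered in $\Omega$ that holds between $k/2$ and $2k$ sample points has radius of order $r$.

Moreover, for $x\in\Omega$, a unit vector $\theta$, and $w>0$ with $s\asymp s+w\asymp r$,
$$\mu\big(B(x,s+w)\setminus B(x,s)\big)\asymp wr^{d-1},\qquad \mu\big(B(x+w\theta,s+w)\setminus B(x,s)\big)\ge cwr^{d-1}.\tag{1}$$
The first bound is immediate from the cone. For the second, a point $x+t\omega$ with $|\omega|=1$ lies in the larger ball when $t^2-s^2\le2w(s+t\,\omega\cdot\theta)$. For small $c_1$, a fixed proportion of the directions in the cone have $1+\omega\cdot\theta\ge c_1$. For these directions the inequality holds whenever $s<t<s+c_2w$, with $c_2$ small.

Say that $j\ne i$ is *$h$-marginal for $i$* if the rank of $X_j$ among the neighbors of $X_i$ is within $h$ of $k$. On $\mathcal E$, for $0<w\le c$,
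$$\big||X_j-X_i|-R_i\big|\le wr\quad\Longrightarrow\quad j\text{ is }C(kw+\log n)\text{-marginal for }i.\tag{2}$$

**Lemma 2.** Let $7\log n\le h\le k/10$.

(a) Fix $W\subset[n]$ with $|W|\le h$. For $x,x'\in\Omega$, write $x\to x'$ if $B(x,|x-x'|)$ holds between $k-3h$ and $k+3h$ of the points $X_l$ with $l\notin W$. If $j$ is $h$-marginal for $i$, then $X_i\to X_j$. On $\mathcal E$,
$$\sup_{p\in\Omega}\big(\mu\{x:p\to x\}+\mu\{x:x\to p\}\big)\le Ch/n.\tag{3}$$
Both the relation $\to$ and the event (3) depend only on the points outside $W$.

(b) Split $[n]$ into residue classes modulo $q$, where $q\le h/\log n$. With probability $1-o(1)$, every $j$ is $h$-marginal for at most $Ch/q$ indices in each class.

*Proof.* (a) The first claim holds because at most $h$ points were deleted. On $\mathcal E$, related points are at distance of order $r$.

Consider points $x=p+s\theta$ and $x'=p+(s+w)\theta$ of $\Omega$ on one ray from $p$. If $p\to x$ and $p\to x'$, the two defining balls are concentric. If $x\to p$ and $x'\to p$, they are nested and tangent at $p$. In either case their difference holds at most $7h$ sample points. By (F1) and (1), $wr^{d-1}\le Ch/n$. Integrating in polar coordinates about $p$ gives (3).

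(b) Let $m=\lceil\log n\rceil$ and fix a class. Count the tuples $(j,i_1,\dots,i_m)$ of distinct indices such that each $i_a$ is in the class and $j$ is $h$-marginal for it. For each tuple, apply (a) with $W$ equal to its set of indices, and condition on the other points. The expectation of the count, restricted to $\mathcal E$, is at most $n(Ch/q)^m$.

If some $j$ is marginal for $C'h/q\ge2m$ indices of the class, the count is at least $(C'h/2q)^m$. For large $C'$, Markov's inequality bounds the probability that this happens on $\mathcal E$ by $n^{-3}$. A union bound over the classes finishes the proof. ∎

### A.2 Proof of Lemma 1

We begin with two deterministic lemmas.

**Lemma 3.** For every $\varepsilon>0$ there are $L_0>L\sqrt d$ and $\zeta>0$ with the following property. Let $(x_i)$ be a finite $\zeta$-dense subset of $B(0,L_0)$. Suppose that $y_i\in\mathbb R^d$ and $\rho_i>0$ satisfy, for all $i,j$,
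$$|x_i-x_j|\le1-\zeta\ \Rightarrow\ |y_i-y_j|\le\rho_i,\qquad |x_i-x_j|\ge1+\zeta\ \Rightarrow\ |y_i-y_j|\ge\rho_i .$$
Then some similarity $S$ has $|Sy_i-x_i|+\big||S|\rho_i-1\big|\le\varepsilon$ for all $x_i\in Q$.

*Proof.* Suppose there is a sequence of counterexamples with $L_0\to\infty$ and $\zeta\to0$.

Work in a fixed ball. If $0.3\le|x_i-x_j|\le0.9$, choose $x_l$ within $\zeta$ of the point at distance $1.1$ from $x_i$ on the ray through $x_j$. Then
$$\rho_i\le|y_i-y_l|\le|y_i-y_j|+|y_j-y_l|\le2\rho_j.$$
Normalize so that $y_i=0$ and $\rho_i=1$ at a point nearest the origin. Chains of such steps show that $|y_i|$, $\rho_i$ and $1/\rho_i$ are bounded on each fixed ball, uniformly along the sequence.

Along a subsequence, the sets $\{(x_i,y_i,\rho_i)\}$ converge in the Kuratowski sense to a closed set $\Gamma\subset\mathbb R^d\times\mathbb R^d\times(0,\infty)$. It projects onto all of $\mathbb R^d$, and any two of its elements satisfy
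$$|x-x'|<1\Rightarrow|y-y'|\le\min(\rho,\rho'),\qquad|x-x'|>1\Rightarrow|y-y'|\ge\max(\rho,\rho').\tag{4}$$

For each $x$, choose $(x,Y(x),P(x))\in\Gamma$. Call $x$ *good* if, for every open rational ball $O$ containing $(Y(x),P(x))$, the set $(Y,P)^{-1}(O)$ has outer density one at $x$. Almost every $x$ is good, by the Lebesgue density theorem applied to measurable hulls of these countably many sets.

Let $x$ be good, and let $(x',y',\rho')\in\Gamma$ with $|x-x'|=1$. Each of the above preimages meets both the interior and the exterior of $B(x',1)$. Shrinking $O$ in (4) gives
$$|Y(x)-y'|=P(x)=\rho'.$$
Since $d\ge2$, two points within distance $2$ have a common point at unit distance. Hence $P$ equals a constant $\rho_*$ on the good points.

Take an ultrafilter on $\mathbb R^d$ that contains all sets of full measure and all neighborhoods of $0$. Let $\phi(x)$ be the limit of $Y(x+h)$ along it. Then $|\phi(x)-\phi(x')|=\rho_*$ whenever $|x-x'|=1$. By (F2), $\phi$ is a similarity of ratio $\rho_*$. As $\Gamma$ is closed, it contains every $(x,\phi(x),\rho_*)$.

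Now compare an arbitrary $(x,y,\rho)\in\Gamma$ with these elements. The first half of (4) forces $y=\phi(x)$ and $\rho\ge\rho_*$. The second half forces $\rho\le\rho_*$. Thus $S=\phi^{-1}$ works far enough along the subsequence, a contradiction. ∎

Let $\chi(x)=\min\{1,\operatorname{dist}(x,Q^c)\}$. Call a function $g$ on the sphere *admissible* if it is Lipschitz and its support has diameter at most $1/2$. Define
$$K_ga(x)=\int g(\theta)\,(\chi a)(x+\theta)\,d\theta,\qquad m_g(x)=\int g(\theta)\chi(x+\theta)\,(\theta,1)\,d\theta\in\mathbb R^{d+1}.$$
For $U=(u,v)\in L^2(Q;\mathbb R^d\times\mathbb R)$, put
$$T_gU(x)=\int g(\theta)\chi(x+\theta)\big[\theta\cdot(u(x+\theta)-u(x))-v(x)\big]d\theta=\sum_{\alpha=1}^dK_{g\theta_\alpha}u^\alpha(x)-m_g(x)\cdot U(x).$$
Let $\mathcal S$ be the space of fields $(Ax+b,\lambda)$ with $A-\lambda I$ skew-symmetric. Every $T_g$ vanishes on $\mathcal S$. The next lemma is an inequality of Korn type.

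**Lemma 4.** There is a finite family $\mathcal G$ of nonnegative admissible functions such that, for all $x\in\overline Q$, $\xi\in\mathbb R^{d+1}$ and $U$,
$$\sum_{g\in\mathcal G}|m_g(x)\cdot\xi|\ge c|\xi|,\qquad\sum_{g\in\mathcal G}\|T_gU\|_{L^2(Q)}\ge c\operatorname{dist}_{L^2(Q)}(U,\mathcal S).$$

*Proof.* Choose nonnegative admissible $g_1,g_2,\dots$ whose span is dense in the continuous functions on the sphere. For $x\in\overline Q$, the set $\{\theta:\chi(x+\theta)>0\}$ is open and nonempty, so no nonzero affine function vanishes on it. The vectors $m_{g_j}(x)$ therefore span $\mathbb R^{d+1}$. By continuity and compactness, an initial segment of the sequence satisfies the first inequality.

For this segment and every longer one, (F3) shows that $U\mapsto(T_gU)_g$ is a compact perturbation of an operator that is bounded below. It has finite-dimensional kernel and closed range. The kernels decrease, so they stabilize. It remains to show that $U\in\mathcal S$ whenever all $T_{g_j}U$ vanish. Such a $U$ satisfies
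$$\theta\cdot(u(x+\theta)-u(x))=v(x)\quad\text{for a.e. }(x,\theta)\text{ with }x,\,x+\theta\in Q.\tag{5}$$

Mollify $U$ to obtain a smooth solution on $B(0,L-1)$. Exchanging the endpoints in (5) gives $v(x+\theta)=v(x)$, so $v$ is constant on $B(0,L-2)$. Subtracting $(vx,v)$, we may assume that $v=0$ there.

Write $\Delta_hu=u(\cdot+h)-u$, so that $\Delta_\theta(\theta\cdot u)=0$. If $\theta_1,\dots,\theta_d$ is a basis of unit vectors, then $\Delta_{\theta_1}\cdots\Delta_{\theta_d}u$ is orthogonal to each of them on $B(0,L-2-d)$. It therefore vanishes there, and by continuity this holds for all unit vectors.

Every $h$ with $|h|\le2$ is a sum of two unit vectors. Hence $\Delta_{h_1}\cdots\Delta_{h_d}u=0$ on $B(0,L-2-2d)=B(0,3)$ for all small $h_1,\dots,h_d$, and $u$ is a polynomial on this ball. The polynomial $t\mapsto\theta\cdot u(x+t\theta)$ has period $1$, so it is constant. Thus the Jacobian of $u$ is skew-symmetric, and $u$ is an infinitesimal rigid motion.

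Removing the mollification, $U$ agrees on $B(0,3)$ with an element of $\mathcal S$, which we subtract. Suppose that $U=0$ on $Q\cap B(0,t)$ for some $t\ge3$. For almost every $x\in Q\cap B(0,t+\frac12)$, (5) gives $\theta\cdot u(x)+v(x)=0$ on an open set of directions. So $U(x)=0$. Induction gives $U=0$ on $Q$. ∎

**Local coordinates.** Let $\varepsilon$ be a small constant, chosen at the end. Take $L_0$ from Lemma 3, and take $L_1$ large in terms of $L_0$. Fix $z\in Z$ and put
$$x_i=\frac{X_i-z}{r_z},\quad s_i=\frac{R_i}{r_z},\quad I=\{i:x_i\in Q\},\quad\kappa=\frac k{\omega_d},\quad\nu=\sqrt{\frac{\log n}k},\quad\delta=\frac1D.$$
Both $r$ and $\nu$ are at most $n^{-c}$, and $\tau\le\nu$.

The expected number of points $x_j$ in $B(x,s)$ is $ks^d(1+O(r))$. For $s\asymp1$, its derivative in $s$ is of order $k$. It is $Ckr$-Lipschitz in $x$, because $f$ is Lipschitz. On $\mathcal E$ it follows that, for $i,l\in I$,
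$$s_i=1+O(r+\nu),\qquad|s_i-s_l|\le C(r|x_i-x_l|+\nu).\tag{6}$$
Likewise, the points in $B(0,L_0)$ are $o(1)$-dense and have $s_i=1+o(1)$.

For $a\in\mathbb R^I$, put $\|a\|^2=\kappa^{-1}\sum_ia_i^2$. Partition $Q$ into congruent cubes with side of order $\delta^3$. By (F1), the number of points in each cube is $(1+o(\delta))\kappa$ times its volume. Divide each cube into cells of equal volume, one cell $W_i$ for each of its points. Let $\tilde a$ be the function equal to $a_i$ on $W_i$. Then $\|\tilde a\|_{L^2}=(1+o(1))\|a\|$. We use the same notation for vector-valued $a$.

Fix a nonnegative Lipschitz function $\beta$ on $\mathbb R$, supported in $[0,1]$ and with integral $1$. For $w\in\{\tau,-\tau,\delta\}$, put $\beta_w(t)=|w|^{-1}\beta(t/w)$. For admissible $g$ and $i,j\in I$, define
$$\psi^w_{p,s}(x)=\frac{\beta_w(|x-p|-s)}{|x-p|^{d-1}}\;g\Big(\frac{x-p}{|x-p|}\Big)\chi(x),\qquad M^w_g(i,j)=\kappa^{-1}\psi^w_{x_i,s_i}(x_j).$$
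Row $i$ of $M_g^{-\tau}$ involves only neighbors of $i$, and row $i$ of $M_g^{\tau}$ involves only non-neighbors. Each row has $O(D)$ nonzero entries. Nevertheless, both matrices are close to $K_g$.

**Lemma 5.** Fix an admissible $g$. With probability $1-o(1)$, the following hold for all $z\in Z$ and $w=\pm\tau$.

(a) $\max_{i\in I}\big|\sum_jM^w_g(i,j)-\int g(\theta)\chi(x_i+\theta)\,d\theta\big|=o(1)$.

(b) $\|M^w_g-M^\delta_g\|_{\rm op}\le C(\log n)^{-1/4}$.

(c) $\|\widetilde{M^w_ga}-K_g\tilde a\|_{L^2(Q)}\le o(1)\|a\|$ for all $a$.

The proof of (b) uses an $L^2$ overlap argument of the kind introduced by Córdoba [13]. It passes from indicator vectors to the operator norm, as in converses to the expander mixing lemma [14].

*Proof.* The function $\psi^w_{p,s}$ is $Cn^2$-Lipschitz in $(p,s)\in Q\times[\frac12,2]$. To make a bound uniform in these parameters, it will suffice to prove it on a grid of mesh $n^{-10}$.

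(a) For fixed $(p,s)$, the sum $\kappa^{-1}\sum_{j\le n}\psi^w_{p,s}(x_j)$ has mean $\int\psi^w_{p,s}+O(r)$. Its terms and its variance are $O(1/D)$. Bernstein's inequality and a union bound give a deviation $O(\sqrt{\log n/D})$, uniformly in $p,s,z$. Now take $(p,s)=(x_i,s_i)$ and use (6).

(b) Put $E=M^w_g-M^\delta_g$ and $\varphi_i=\psi^w_{x_i,s_i}-\psi^\delta_{x_i,s_i}$.

*Step 1: overlaps.* We claim that
$$\sum_{l\in I}\Big|\int\varphi_i\varphi_l\Big|\le\frac{Ck\log n}D\qquad\text{for each }i\in I.\tag{7}$$
Let $\sigma=|x_i-x_l|$, and let $C_1$ be a large constant. Since $d\ge2$, at most $C\log n$ indices $l$ have $\sigma\le C_1\nu$. Each contributes at most $C/\tau=Ck/D$. Indices with $\sigma>0.6$ contribute nothing, because $g$ has small support.

For the remaining indices, write $x=x_i+\lambda e+h\omega$, where $e=(x_l-x_i)/\sigma$ and $\omega\perp e$ is a unit vector. In terms of $s=|x-x_i|$ and $s'=|x-x_l|$,
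$$\lambda=\frac{s^2-s'^2+\sigma^2}{2\sigma},\qquad h=\sqrt{s^2-\lambda^2},\qquad dx=\frac{ss'}\sigma h^{d-3}\,ds\,ds'\,d\omega.$$
Integrating over $\omega$ gives
$$\int\varphi_i\varphi_l=\iint(\beta_w-\beta_\delta)(s-s_i)\,(\beta_w-\beta_\delta)(s'-s_l)\,\Phi(s,s')\,ds\,ds',$$
where $\Phi$ collects the Jacobian and the remaining Lipschitz factors. Consider the region where $s,s'\in[0.99,1.01]$ and $|s-s'|\le\sigma/4$. There $|\lambda|\le0.56$ and $h\ge0.8$. So $|\Phi|\le C/\sigma$, and $\Phi$ is $C/\sigma^2$-Lipschitz.

If $\sigma\ge40\delta$, then (6) puts the support of the integrand in this region. Since $\beta_w-\beta_\delta$ has integral zero, we obtain the bound $C\delta/\sigma^2$.

If $C_1\nu<\sigma<40\delta$, the product of the two thin kernels is still supported in the region, and contributes at most $C/\sigma$. Each of the other three products contributes at most $C/\delta$, because $\|\psi^\delta\|_\infty\le C/\delta$ and all the kernels have bounded $L^1$ norm. The bound $C\delta/\sigma^2$ holds again.

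For $\nu\le t\le1$, at most $Ckt^2$ indices have $\sigma\le t$. Summing over dyadic ranges gives $Ck\delta\log n$, which proves (7).

*Step 2: sums over the sample.* Let $q=\lceil\sqrt D\rceil$. Apply (2) and Lemma 2(b), first with $h=CD$ and then with $h=Ck\delta$. The entries of $M^w_g$ are $O(1/D)$, and those of $M^\delta_g$ are $O(1/(k\delta))$. Hence every column $j$ and every residue class satisfy
$$\sum_{i\in I\text{ in the class}}|E(i,j)|\le C_2/q.\tag{8}$$

Consider a deterministic list of $m\le n$ parameter pairs. Let $F$ be the sum of $\psi^w_{p,s}-\psi^\delta_{p,s}$ over the list, and let $H=\min\{F^2/\kappa^2,C_2^2/q^2\}$. Independent variables in $[0,b]$ have a sum exceeding twice its mean by $tb$ with probability at most $e^{-t}$. There are at most $n^{Cm}$ lists on the grid. Taking $t$ to be a large multiple of $m\log n$, we find that with probability $1-o(1)$,
$$\sum_{j\le n}H(x_j)\le\frac C\kappa\int F^2+\frac{Cm\log n}{q^2}$$
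for all $z$, all $m$ and all lists. In particular, the list may depend on the sample.

Take the list $(x_i,s_i)_{i\in J}$, where $J\subset I$ lies in one class. By (8), the truncation in $H$ is inactive at the sample points. Then (7) gives
$$|E^\top\mathbf 1_J|^2\le C|J|\log n/D.$$
Splitting an arbitrary $J\subset I$ into $q$ classes and using Cauchy–Schwarz, we get $|E^\top\mathbf 1_J|^2\le\alpha^2|J|$, where $\alpha^2=C\log n/\sqrt D$.

*Step 3: the operator norm.* Let $a\ge0$ have ordered entries $a_{(1)}\ge a_{(2)}\ge\cdots$. Decomposing $a$ into indicators of its level sets gives
$$|E^\top a|\le\alpha\sum_ma_{(m)}\big(\sqrt m-\sqrt{m-1}\big)\le C\alpha\sqrt{\log n}\,|a|.$$
Treat positive and negative parts separately. This gives $\|E\|_{\rm op}^2\le C\log^2n/\sqrt D$, which is (b).

(c) The kernel $\psi^\delta_{p,s}(x)$ is bounded by $C/\delta$, and is $C/\delta^2$-Lipschitz in $(p,s,x)$. By (6) and the construction of the cells,
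$$(M^\delta_ga)_i=\int\psi^\delta_{p,1}\,\tilde a+o(1)\|a\|\qquad\text{for }p\in W_i.$$
As a function of $p$, the integral is a convolution of $\chi\tilde a$. Its Fourier multiplier is an average of dilates of the multiplier of $K_g$, by factors in $[1,1+\delta]$. By (F3), the two multipliers differ by $o(1)$ uniformly. Plancherel's theorem and (b) give (c). ∎

*Proof of Lemma 1.* Work on $\mathcal E$, and on the events of Lemma 5 for the functions $g$ and $g\theta_\alpha$ with $g\in\mathcal G$. The constants below do not depend on $\varepsilon$.

*Normalization.* For a similarity $S$, put
$$U_i=(u_i,v_i)=(Sy_i-x_i,\ |S|\rho_i-s_i),\qquad i\in I.$$
Lemma 3 gives $S_0$ with $\max_i|U_i|\le2\varepsilon$. Minimize $\|U\|$ over $S=S'S_0$, with $S'$ in a fixed compact neighborhood of the identity.

The minimum is $O(\varepsilon)$. At least $ck$ points lie near each vertex of a fixed simplex in $Q$, so the minimizing $S'$ is within $C\varepsilon$ of the identity. It is therefore an interior minimizer, and $\max_i|U_i|\le C\varepsilon$.

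Replace $(y_i,\rho_i)$ by $(Sy_i,|S|\rho_i)$. Stationarity says that $U$ is orthogonal to $(Ay_i+b,\lambda\rho_i)_{i\in I}$ for every $V=(Ax+b,\lambda)\in\mathcal S$. On $W_i$, this vector differs from $V$ by at most $C\varepsilon\|V\|_{L^2}$. For small $\varepsilon$ we conclude that
$$\operatorname{dist}_{L^2}(\tilde U,\mathcal S)\ge\tfrac12\|U\|.\tag{9}$$

*The mean square bound.* Let $\theta_{ij}=(x_j-x_i)/|x_j-x_i|$, and put
$$\ell_{ij}=\theta_{ij}\cdot(u_j-u_i)-v_i,\qquad a_i=|U_i|.$$
For pairs at distance $1+o(1)$,
$$0\le|y_j-y_i|-|x_j-x_i|-\theta_{ij}\cdot(u_j-u_i)\le C\varepsilon(a_i+a_j).$$
If $M_g^{-\tau}(i,j)\ne0$, then $|x_j-x_i|>s_i-\tau$ and $|y_j-y_i|<\rho_i$. Hence $\ell_{ij}\le\tau$. In the same way, if $M_g^\tau(i,j)\neq0$, then $\ell_{ij}\ge-\tau-C\varepsilon(a_i+a_j)$.

For $g\in\mathcal G$, put $\Lambda^\pm_g(i)=\sum_jM^{\pm\tau}_g(i,j)\ell_{ij}$. The weights are nonnegative with bounded row sums, so
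$$\Lambda^-_g\le C\tau,\qquad\Lambda^+_g\ge-C\tau-C\varepsilon(a+M^\tau_ga).\tag{10}$$
By Lemma 5(a),
$$\Lambda_g^\pm(i)=\sum_\alpha(M^{\pm\tau}_{g\theta_\alpha}u^\alpha)_i-(m_g(x_i)+o(1))\cdot U_i.\tag{11}$$
By Lemma 5(c), both $\widetilde{\Lambda^+_g}$ and $\widetilde{\Lambda^-_g}$ are within $o(1)\|U\|$ of $T_g\tilde U$ in $L^2$, and $\|M^\tau_g\|_{\rm op}\le C$. The first inequality in (10) therefore controls the positive part of $T_g\tilde U$, and the second controls its negative part:
$$\|T_g\tilde U\|_{L^2}\le C\tau+C\varepsilon\|U\|.$$
Lemma 4 and (9) give $\|U\|\le C\tau+C\varepsilon\|U\|$. Fixing $\varepsilon$ small, we obtain $\|U\|\le C\tau$.

*The uniform bound.* Put $M=\sum_{g\in\mathcal G}(M_g^\tau+M_g^{-\tau})$ and $\bar M=2\sum_{g\in\mathcal G}M^\delta_g$. Combine (10), (11) and the first inequality of Lemma 4. After absorbing the term $C\varepsilon a$, we have entrywise
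$$a\le C\tau+CMa.$$
For $t\ge D\tau$ we have $Ma\le Ct+M(a-t)_+$. Also $\bar M(a-t)_+\le C\|a\|/\delta\le Ct$. So, for a constant $C_3>1$,
$$(a-C_3t)_+\le C\,\big|(M-\bar M)(a-t)_+\big|\quad\text{entrywise}.$$
By Lemma 5(b), $\|(a-C_3t)_+\|\le(\log n)^{-1/5}\|(a-t)_+\|$.

Start at $t=D\tau$ and iterate $T=\lceil5\log k/\log\log n\rceil$ times. The remaining norm is at most $C\tau/k$. Hence
$$\max_ia_i\le C_3^TD\tau+C\sqrt\kappa\,\tau/k=\tau n^{o(1)}.$$
Returning to the original coordinates proves the lemma. ∎

### A.3 Proof of Theorem 1: the upper bound

Similarities of small ratio give $\mathrm{Err}_{n,k}\le\operatorname{diam}\Omega$. It remains to prove $\mathrm{Err}_{n,k}\le C\tau/r$ when $\tau/r$ is below a small constant. In that case $k\ge n^{1/(d+1)}$.

Call $\operatorname{dist}(x,\partial\Omega)$ the *depth* of $x$. Depth is concave on $\Omega$, so the set $\Omega^\circ$ of points of depth at least $L_1r$ is convex. Let $r_-=\inf_zr_z$. Choose an $(r_-/3)$-dense subset $Z$ of $\Omega^\circ$ with $O(n/k)$ points, and apply Lemma 1. Fix an LOE $y$.

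*Adjacent patches.* Suppose $|z-z'|\le r_-$, and let $H=S_zS_{z'}^{-1}$. Both patches contain $B(z',r_-)$. Choose a regular simplex of size comparable to $r$ well inside this ball. Near each vertex there are at least $ck$ sample points. By the mean square bound, one of them satisfies
$$|S_zy_i-X_i|+|S_{z'}y_i-X_i|\le Cr\tau.$$
Thus $H$ moves each vertex of a uniformly nondegenerate simplex by at most $Cr\tau$. Since $H$ is affine,
$$|Hx-x|\le C\tau(r+|x-z'|)\qquad\text{for all }x.\tag{12}$$
By convexity, any $z,z'\in Z$ are joined by $O(1+|z-z'|/r)$ such steps.

*Points near the boundary.* We place these points using anchors of greater depth. Fix a ball $B(o,b)\subset\Omega$, and let $X_i\notin\Omega^\circ$. Choose points $p_0,\dots,p_d$ on $\partial B(X_i,R_i)$, in directions that point into $B(o,b/2)$. They can be chosen to form a simplex of fixed shape and of size comparable to $r$. By concavity, each is deeper than $X_i$ by at least $cr$.

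Let $\zeta$ be a small constant. The parts of $B(p_\alpha,\zeta r)$ within $\tau r$ of the sphere, on its inside and on its outside, each have mass of order $D/n$. By (F1), each contains a sample point. These $2d+2$ points are the *anchors* of $i$. They too are deeper than $X_i$ by at least $cr$.

Suppose that a similarity $S$ has $|Sy_j-X_j|\le r\eta'$ at all the anchors, where $\tau\le\eta'=o(1)$. We claim that $|Sy_i-X_i|\le Cr\eta'$. Apply $S$ to the embedding, put the origin at $X_i$, and use $r$ as the unit of length. The function
$$A(x)=\big(|x-y_i|^2-\rho_i^2\big)-\big(|x|^2-R_i^2\big)$$
is affine, with gradient $-2y_i$. At an inner anchor $A(y_j)\le C\eta'$, and at an outer anchor $A(y_j)\ge-C\eta'$. Therefore
$$|y_i|\le C\max_\alpha|A(p_\alpha)|\le C\eta'+C(\zeta+\eta')|y_i|,$$
which proves the claim for small $\zeta$.

Pass to anchors repeatedly, stopping on reaching $\Omega^\circ$. After a bounded number of rounds, all the terminal anchors lie in $\Omega^\circ\cap B(X_i,Cr)$. By Lemma 1 and a bounded number of applications of (12), a single $S_z$ has error $O(r\eta)$ at all of them. It follows that every index $i$, whether near the boundary or not, has some $z\in Z$ with
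$$|S_zy_i-X_i|\le Cr\eta.$$

*Joining the patches.* Fix $z_0\in Z$. The map $S_{z_0}S_z^{-1}$ is a composition of $O(1/r)$ maps satisfying (12). Each moves points within distance $1$ of $\Omega$ by at most $C\tau$. As $\tau/r$ is small, the successive images of $S_zy_i$ stay in this region. Hence
$$\max_i|S_{z_0}y_i-X_i|\le C\tau/r+Cr\eta\le C\tau/r,$$
where the last step uses $\eta=\tau n^{o(1)}$ and $r\le n^{-\gamma/d}$. Finally, $\tau/r=\log^5n\,(n/k^{d+1})^{1/d}$. ∎

### A.4 Proof of Theorem 1: the lower bound

Assume first that $k\ge\log^2n$. Put $\Delta=c_0r/(k\log^5n)$, where $c_0$ is a small constant.

A *conflict* is a triple $(i,j,l)$ with $j\in\mathcal N_i$, $l\notin\mathcal N_i\cup\{i\}$ and
$$|X_l-X_i|-|X_j-X_i|\le\Delta.$$
Call $i$ *critical* if it is the first index of a conflict. For critical $i$, put
$$J_i=\{i\}\cup\big\{j:\big||X_j-X_i|-R_i\big|\le\Delta\big\}.$$
This set contains every conflict that begins with $i$. Join two critical indices when their sets intersect. A *cluster* is the union of the sets $J_i$ over a connected component. Clusters are disjoint, and each conflict lies within one of them.

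*Clusters are small.* Let $m=\lceil\log n\rceil$. We show that, with probability $1-o(1)$, there is no induced path $i_1,\dots,i_{2m}$ of critical indices.

Given such a path, choose $j_t\in J_{i_t}\cap J_{i_{t+1}}$ for $t<2m$, taking $j_t=i_t$ whenever possible. For even $t$, let $a_t,b_t$ be the other two indices of a conflict at $i_t$, ordered so that $b_t\ne j_{t-1}$. Form the list
$$i_1,j_1,i_2,a_2,b_2,j_2,\quad i_3,j_3,i_4,a_4,b_4,j_4,\quad\dots,\quad i_{2m},a_{2m},b_{2m}.$$
An entry with subscript $t$ belongs to $J_{i_t}$. Since the path is induced, these sets are disjoint when the subscripts differ by at least two. The list therefore has three properties.

1. An entry can only repeat one of the five entries before it. So there are at most $C^m$ patterns of repetition.
2. Each $b_t$ is a new index. Indeed, the only index listed before $i_t$ that can belong to $J_{i_t}$ is $j_{t-1}$.
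3. On $\mathcal E$, each new entry after the first is linked to a specified earlier entry by $h$-marginality, with $h=C\log n$. By (2), a new $j_t$ or $a_t$ is marginal for $i_t$, and $j_t$ is marginal for a new $i_{t+1}$.

Fix a pattern and the distinct indices $W$ that fill it. Taking $C$ large ensures $|W|\le6m\le h$. Condition on the points outside $W$. On $\mathcal E$ they satisfy (3).

Expose the points of $W$ in the order of the list. By Lemma 2(a), each new point after the first satisfies its required relation with conditional probability at most $Ch/n$. For $b_t$ we use a different requirement. It must lie within $\Delta$ of the sphere about $X_{i_t}$ through $X_{a_t}$, and on $\mathcal E$ this sphere has radius at most $Cr$. That requirement has conditional probability at most $C\Delta r^{d-1}$.

Summing over patterns and indices, the probability that $\mathcal E$ holds and such a path exists is at most
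$$n\,C^m(Ch)^{5m}\big(Cn\Delta r^{d-1}\big)^m\le n(Cc_0)^m=o(1).$$
Shortest paths are induced. Thus, with probability $1-o(1)$, every cluster has Euclidean diameter at most $Cr\log n$.

*The embedding.* Fix a unit vector $e$. For $0<t\le t_0$, with $t_0$ a small constant, consider the Möbius map
$$\phi_t(x)=\frac{x+t|x|^2e}{1+2t\,e\cdot x+t^2|x|^2}.$$
It is a translation conjugated by inversion in the unit sphere, so its derivative at each point is a linear similarity. On $\Omega$, the ratio of this similarity lies in $[\frac12,2]$, the second derivatives are $O(t)$, and
$$\phi_t(x)=x+tG(x)+O(t^2),\qquad G(x)=|x|^2e-2(e\cdot x)x.$$

Choose one sample point $p$ in each cluster. For $i$ in that cluster, set
$$y_i=\phi_t(p)+\phi_t'(p)(X_i-p).$$
For indices in no cluster, set $y_i=\phi_t(X_i)$. By Taylor's theorem, $|y_i-\phi_t(X_i)|\le Ctr^2\log^2n$ for all $i$. If $\lambda_i$ is the ratio of $\phi_t'(X_i)$, then for all $i,l$,
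$$\big||y_l-y_i|-\lambda_i|X_l-X_i|\big|\le Ct\big(|X_l-X_i|^2+r^2\log^2n\big).\tag{13}$$

Let $j\in\mathcal N_i$ and $l\notin\mathcal N_i\cup\{i\}$. If $(i,j,l)$ is a conflict, one similarity acts on all three points, and their comparison is preserved.

Otherwise $|X_l-X_i|>|X_j-X_i|+\Delta$, while $|X_j-X_i|\le Cr$. For small $t_0$, the function $s\mapsto\lambda_is-Cts^2$ is increasing on $[0,\operatorname{diam}\Omega]$. So (13) gives
$$|y_l-y_i|-|y_j-y_i|\ge\Delta/2-Ctr^2\log^2n.\tag{14}$$
Hence $y$ is an LOE for
$$t=\min\Big\{t_0,\ \frac{c}{kr\log^7n}\Big\}.$$

*Its error.* Suppose that a similarity $S$ has $\max_i|Sy_i-X_i|=\epsilon\le t$. Since $y_i=X_i+O(t)$, comparing two distant sample points shows that $|S|\ge1/2$. The polynomial map $x\mapsto x+tG(x)-S^{-1}x$ is then bounded on the sample by $2\epsilon+Ct^2+o(t)$.

The quadratic part of this map is $tG$, and the sample is $o(1)$-dense in $\Omega$. Equivalence of norms on polynomials of degree at most two gives
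$$ct\le2\epsilon+Ct^2+o(t).$$
For small $t_0$, this forces $\epsilon\ge c't$. Since $1/(kr)=(n/k^{d+1})^{1/d}$, the lower bound follows.

*Small $k$.* If $k<\log^2n$, repeat the argument with $r$ replaced by $r_*=(\log^2n/n)^{1/d}$, and with $\Delta=r_*/\log^{13}n$. On $\mathcal E$, linked points are within $Cr_*$ of each other. We can therefore replace Lemma 2(a) by the bound $\mu(B(p,Cr_*))\le C\log^2n/n$.

The probability of an induced path of $2m$ critical indices, on $\mathcal E$, is now at most
$$n\,C^m(\log^2n)^{5m}\big(n\Delta r_*^{d-1}\big)^m=n(C/\log n)^m=o(1).$$
The right side of (14) is positive for $t=t_0$. Thus $\mathrm{Err}_{n,k}\ge c$ in this case, which completes the proof. ∎
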